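# An Exponential Quantum Query Speedup for Sparse Semidefinite Programs with Schatten-Norm Bounds and Row Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse semidefinite programs (SDPs) with a bounded trace admit only a quadratic quantum speedup in the dimension. We show that a bound on the Frobenius norm of the variable, the size measure used by the quantum ADMM of Nie, An and Wen, allows an exponential one. Consider $m$ constraints and $s$-sparse $n\times n$ data matrices of Frobenius norm at most one, with quantum access that includes sampling rows according to their norms. We give an algorithm that returns the optimal value and succinct primal and dual solutions using $\widetilde O(\sqrt m\,s^2\gamma^{7.5})$ queries, where $\gamma$ is the product of the primal and dual radii divided by the accuracy. The dimension enters only through logarithms, and no assumption on rank, conditioning or spectral gaps is made. Classical algorithms with the corresponding sampling access need $\Omega((n/\log n)^{1/4})$ queries already for $m=1$, $s=4$ and polylogarithmic $\gamma$. The exponential separation holds for every fixed Schatten norm with $1<p<\infty$, when the data are normalized and sampled in the dual norm. The main tool is a multiscale polynomial approximation of the semidefinite projection that discards a different set of heavy rows at each scale.

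## 1 Introduction

Semidefinite programming optimizes a linear function over an affine section of the positive semidefinite cone. Let $C,A^{(1)},\dots,A^{(m)}\in\mathbb S^n$ and $b\in\mathbb R^m$, and write $\mathcal A(X)=(\langle A^{(i)},X\rangle)_{i\le m}$ and $\mathcal A^*(y)=\sum_i y_iA^{(i)}$. Fix $1<p<\infty$ and $q=p/(p-1)$. With $\|\cdot\|_p$ denoting the Schatten norm and $M_+$ the positive part of $M$, we study the pair

$$\mathrm{OPT}=\min\{\langle C,X\rangle:\ \mathcal A(X)=b,\ X\succeq0,\ \|X\|_p\le R_X\},\tag{1a}$$

$$\max_{y\in\mathbb R^m}\ D(y),\qquad D(y)=b^\top y-R_X\|(\mathcal A^*(y)-C)_+\|_q.\tag{1b}$$

**Standing assumptions.** The data satisfy $\|C\|_q,\|A^{(i)}\|_q\le1$. Problem (1a) is feasible, and $D(y^*)=\mathrm{OPT}$ for some $y^*$ with $\|y^*\|_1\le R_y$. The radii are known. For an accuracy $0<\epsilon\le R_X$ we put

$$\gamma=R_X(1+R_y)/\epsilon .$$

An ordinary primal–dual pair of SDPs, with no norm constraint, is of this form whenever it has no duality gap and has optimal solutions with $\|X^*\|_p\le R_X$ and $\|y^*\|_1\le R_y$. We call it a *standard instance*. For $p=2$, the standard instances include the SDPs treated by the quantum alternating direction method of multipliers (QADMM) of Nie, An and Wen [1].

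Classical first-order solvers in the line of Arora and Kale [2] bound the trace of $X$, which is the case $p=1$. Let $\gamma_{\rm tr}$ be the corresponding value of $\gamma$. Brandão, Dalzell, Gilyén and Vasconcelos [3] recently reached time $\widetilde O((n+m)s\,\mathrm{poly}(\gamma_{\rm tr}))$ for $s$-sparse data. For data of bounded Frobenius norm with sampling access, Chia et al. [4] obtain time $m\,\mathrm{poly}(\gamma_{\rm tr},\log n)$.

Quantum multiplicative weights methods (QMWU) [5, 6, 7] use $\widetilde O((\sqrt m+\sqrt n)s\,\mathrm{poly}(\gamma_{\rm tr}))$ queries, and $\Omega(\sqrt m+\sqrt n)$ are necessary [5]. For sparse trace-bounded SDPs, the speedup in $m$ and $n$ is therefore only quadratic [3]. Polylogarithmic dependence on $n$ is known in the quantum state input model [6, 7], whose low-rank classical version is dequantized in [4]. It is also known for structured inputs with a gapped slack matrix [8].

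QADMM measures $X$ in the Frobenius norm instead. Its authors point out that this radius can be smaller than the trace by a factor $\sqrt n$, and they use polynomial eigenvalue transformations to project onto the cone. Their stated complexity is still quadratic in $n$. This leaves open how much quantum advantage the Frobenius radius really offers.

### 1.1 Our Contributions

**1. A solver polylogarithmic in the dimension.** For $s$-sparse data with row access (Definition 2.1), we solve (1) using $\sqrt{m+1}\,\mathrm{poly}(s,\gamma,\log(mn))$ queries and gates, for every fixed $1<p<\infty$ (Theorem 4.2). Row access includes sampling rows according to their norms, and the one-time cost of building it is not counted. The solutions are returned as sparse coefficient vectors. To our knowledge, this is the first solver for general sparse data that is polylogarithmic in $n$ without a bound on the trace, the rank or a spectral gap.

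**2. A multiscale polynomial projection.** A polynomial that approximates $x_+$ with uniform error $\zeta$ only guarantees Frobenius error $\zeta\sqrt n$. We decompose the projection into dyadic spectral scales and, at each scale, delete the rows that are too heavy for it. The total error is small in the required norm. After rescaling, one polynomial of degree $\mathrm{poly}(s,\gamma,\log n)$ serves every scale (Theorem 3.5). The method also covers sums of sparse matrices and low-rank matrices given in factored form.

**3. An unconditional exponential separation.** For every fixed $1<p<\infty$, there are standard instances with $m=1$, $s=4$ and $\gamma=\mathrm{polylog}(n)$ on which classical algorithms need $\Omega((n/\log n)^{1/4})$ queries, even with sampling access (Theorem 5.1). Among the Schatten norms with $1\le p<\infty$, the trace norm is thus the only one without an exponential query speedup. For data given by circuits, problem (1) with polylogarithmic $\gamma$ is DQC1-hard (Theorem 5.2). Row sampling and the factor $\sqrt m$ are necessary, and for $1<p\le2$ our exponent of $\gamma$ is within $6.5$ of the best possible (Theorem 5.3).

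| Algorithm | Complexity |
|---|---|
| This paper (Theorem 4.2) | $\widetilde O(\sqrt m\,s^2\gamma^{7.5})$ queries |
| QADMM, as stated in [1] | $\widetilde O((m+n^2)\,\mathrm{poly}(\kappa_A,R_X,R_y,R_S)\,\epsilon^{-3})$ |
| QMWU [7] | $\widetilde O((\sqrt m+\sqrt n\,\gamma_{\rm tr})\,s\gamma_{\rm tr}^4)$ |
| Classical, sparse access [3] | $\widetilde O(ns\gamma_{\rm tr}^{6.5}+ms\gamma_{\rm tr}^4)$ |
| Classical, sampling access [4] | $m\,\mathrm{poly}(\gamma_{\rm tr},\log n)$ |

*Table 1. Standard instances with $p=2$, $m\ge1$ and $s$-sparse data. The parameter $\gamma_{\rm tr}$ can be as large as $\sqrt n\,\gamma$. In [1], $\kappa_A$ is the condition number of $\mathcal A$ and $R_S$ bounds the dual slack. QADMM needs no sparsity and outputs full matrices. The bounds of [3, 7] need no row sampling.*

Several ingredients have precedents. Spectral windows and deflation are used for classical spectral sums in [9], and row sampling for even Schatten norms of sparse matrices in [10]. Low [11] splits a Hamiltonian by the size of its entries. Our outer iteration is a matrix form of the $p$-norm perceptron [12], used like the primal oracle of [6]. The hidden-subspace distribution in Theorem 5.1 is due to Shepherd [13] and to Zhang and Shao [14]; we embed it in an SDP. Theorem 5.2 follows the clock reductions for spectral sums in [15, 16].

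### 1.2 Organization

Section 2 fixes the input model and the quantum primitives. Section 3 describes the algorithm, and Section 4 gives its complexity. Section 5 contains the lower bounds, and Section 6 concludes. The proofs are in the appendices.

### 1.3 Notations

For matrices, $\|\cdot\|_r$ is the Schatten norm, so $\|\cdot\|_\infty$ is the operator norm. For vectors it is the $\ell_r$ norm. We write $\langle M,X\rangle=\mathrm{Tr}(MX)$, $M_+^{q-1}=(M_+)^{q-1}$, and

$$\Phi(M)=\tfrac1q\|M_+\|_q^q,\qquad w=\min\{q,2\},\qquad \bar w=\max\{p,2\}=\tfrac{w}{w-1}.$$

We often use $(q-1)p=q$ and $1/(q-1)=p-1$. Implicit constants may depend on $p$. The symbol $\widetilde O$ hides polylogarithmic factors in all parameters. Oracles, arithmetic and one-qubit rotations are treated as exact.

## 2 Preliminaries

### 2.1 Duality

For $X\succeq0$, the inequalities of Hölder and Young give

$$\langle M,X\rangle\le\|M_+\|_q\|X\|_p\le\Phi(M)+\tfrac1p\|X\|_p^p.\tag{2}$$

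Hence every $y$ and every $X\succeq0$ with $\|X\|_p\le R_X$ satisfy

$$\langle C,X\rangle\ge D(y)+y^\top(\mathcal A(X)-b).\tag{3}$$

In particular, $D(y)\le\mathrm{OPT}$.

### 2.2 Block-encodings, purifications and row access

An *$\alpha$-block-encoding* of $M$ is a unitary whose top-left block is $M/\alpha$. An *$\alpha$-purification* of $P\succeq0$ is a unitary that prepares a state $|0\rangle|\varphi\rangle+|1\rangle|\varphi'\rangle$ with $\alpha\,\mathrm{Tr}_E|\varphi\rangle\langle\varphi|=P$, where $E$ is an auxiliary register. These imply $\|M\|_\infty\le\alpha$ and $\mathrm{Tr}P\le\alpha$, respectively. In both cases a rotation of an extra qubit increases $\alpha$ to any larger value.

A matrix is $s$-sparse if each row has at most $s$ nonzero entries.

**Definition 2.1 (Row access).** Let $A\in\mathbb S^n$ be $s$-sparse, with row norms $r_u=\|Ae_u\|_2$. Row access to $A$ consists of three oracles.

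- **(O1)** Given $u$, it returns $r_u$. It also maps $k\in[s]$, in place, to the $k$-th element of a set $\mathcal N(u)$ of $s$ columns containing the support of row $u$.
- **(O2)** Given $u$ with $r_u>0$, it prepares the state $Ae_u/r_u$.
- **(O3)** It returns $Z=\sum_ur_u^q$ and, if $Z>0$, prepares $Z^{-1/2}\sum_ur_u^{q/2}|u\rangle$.

All oracles may be inverted and controlled. The index of the data matrix may be in superposition, and $b_i$ is available by a query as well.

For $q=2$, (O2) and (O3) are the Kerenidis–Prakash data structure [17] that underlies the block-encodings of [1]. For any $q$, the three oracles can be built in quantum random access memory (QRAM) in time nearly linear in the input size.

### 2.3 Eigenvalue transformation and amplitude estimation

**Proposition 2.2** ([18, Theorem 56]). Suppose we have an $\alpha$-block-encoding of $H\in\mathbb S^n$. Let $P$ be a real polynomial of degree $d$ with $|P|\le1/2$ on $[-1,1]$, and let $\zeta>0$. With $O(d)$ uses of the encoding, one obtains a $1$-block-encoding of a matrix within $\zeta$ of $P(H/\alpha)$ in operator norm. The circuit is computable in classical time $\mathrm{poly}(d,\log(1/\zeta))$.

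**Proposition 2.3** ([19]). Suppose a circuit sets a flag with probability $a$.

1. With $O(M)$ uses of the circuit, one can estimate $a$ to within $2\pi\sqrt a/M+\pi^2/M^2$, with probability at least $8/\pi^2$.
2. If $a\ge a_0$, amplitude amplification with a random number $O(a_0^{-1/2})$ of rounds yields a flagged outcome with constant probability. For any $a$, performing $k$ rounds multiplies the probability of any set of flagged outcomes by at most $(2k+1)^2$.

## 3 Quantum dual ascent method for SDP

### 3.1 Inexact dual ascent framework

We first consider the feasibility problem

$$\langle B_j,X\rangle\ge\beta_j\quad(j\in\mathcal J),\qquad X\succeq0,\qquad\|X\|_p\le1,$$

where $\|B_j\|_q\le1$. The primal iterate is $X=V_+^{q-1}$ for a linear combination $V$ of the $B_j$. For $p=2$ it is the projection of $V$ onto the cone. The step size comes from the following smoothness bound.

**Lemma 3.1.** There is a constant $c_q\ge1$ such that, whenever $\|V_+\|_q\le1$ and $\|E\|_q\le1$,

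$$0\le\Phi(V+E)-\Phi(V)-\langle V_+^{q-1},E\rangle\le c_q\|E\|_q^w.$$

> **Algorithm 1.** Input: $(B_j,\beta_j)_{j\in\mathcal J}$ and $0<\delta\le1$.
>
> Set $\eta=(\delta/(4c_q))^{1/(w-1)}$, $\Delta=\eta\delta/4$, $T=\lfloor1/(p\Delta)\rfloor+1$ and $z=0$.
>
> For $k=1,\dots,T$:
> 1. Let $V=\sum_jz_jB_j$ and $X=V_+^{q-1}$. Only $z$ is stored.
> 2. Either find $j$ with $\langle B_j,X\rangle\le\beta_j-\delta/2$, or establish that $\langle B_j,X\rangle\ge\beta_j-\delta$ for all $j$. In the second case, return $z$ as a *primal solution*.
> 3. Increase $z_j$ by $\eta$.
> 4. If $\beta^\top z>pk\Delta$, multiply $z$ by $pk\Delta/\beta^\top z$.
>
> Return $z$ as a *certificate*.

Step 4 keeps $X$ inside the unit ball without estimating its norm. Only step 2 uses the quantum computer.

### 3.2 Split access

Step 2 uses one property of the data. At every threshold, each matrix must split into a part of small operator norm and a part of small trace norm. This is the usual decomposition for interpolating between these two norms. Here it also interpolates between the operator and state input models of [7].

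**Definition 3.2.** Let $\|A\|_q\le1$ and $\sigma\ge1$. We have *$\sigma$-split access* to $A$ if, for every $\tau\in2^{\mathbb Z}$, there is a decomposition

$$A=A_\tau+P_\tau^+-P_\tau^-,\qquad A_\tau\in\mathbb S^n,\quad P_\tau^\pm\succeq0,\quad\|P_\tau^\pm\|_q\le\sigma,$$

for which we can query a $\tau$-block-encoding of $A_\tau$ and $\sigma\tau^{1-q}$-purifications of $P_\tau^+$ and $P_\tau^-$.

**Lemma 3.3.** Let $\|A\|_q\le1$ and $\beta\ge1$. Each of the following gives $\sigma$-split access, at a cost of $O(1)$ queries and polylogarithmically many gates per use.

1. Row access to an $s$-sparse $A$. Here $\sigma=3\max\{s,s^{(q-1)/2}\}$ if $q\ge2$, and $\sigma=3s^3$ if $q<2$.
2. A $\beta n^{-1/q}$-block-encoding of $A$. Here $\sigma=\beta^q$.
3. $\beta$-purifications of $P^+$ and $P^-$, where $A=P^+-P^-$. Here $\sigma=(2\beta)^q$.

Moreover, $\sigma$-split access is preserved by negation and by averaging two matrices.

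Case 3 covers low-rank matrices stored through their factors. Case 2 needs no QRAM when the entries of a sparse matrix are $O(n^{-1/q})$ and are computed by circuits.

### 3.3 Multiscale polynomial projection

Let $\chi$ be the smooth step obtained by integrating and normalizing $\exp(-1/((u-1)(2-u)))$ on $(1,2)$. Thus $\chi=0$ for $u\le1$ and $\chi=1$ for $u\ge2$. Define

$$\psi(u)=u_+^{(q-1)/2}\sin\!\big(\tfrac\pi2(\chi(u)-\chi(u/2))\big).$$

This function is supported on $[1,4]$. For $u\in[1,2]$, the sine factor equals $\sin(\frac\pi2\chi(u))$ at $u$ and $\cos(\frac\pi2\chi(u))$ at $2u$. Consequently,

$$x_+^{q-1}=\sum_{t\in2^{\mathbb Z}}t^{q-1}\psi(x/t)^2\qquad(x\in\mathbb R).\tag{4}$$

Scales as small as $t\approx n^{-1/q}$ matter, while $V$ may have eigenvalues of order one. Applying Proposition 2.2 directly to $V/t$ would therefore cost a power of $n$. The next lemma replaces $V/t$ by a matrix whose normalization does not depend on $t$.

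**Lemma 3.4 (Deflation at one scale).** Let $V=\sum_jz_jB_j$, where the $B_j$ have $\sigma$-split access, $\|z\|_1\le\Gamma$ with $\Gamma\ge1$, and $\|V_+\|_q\le1$. Let $t$, $\theta\le1$ and $K$ be powers of two with $K^{q-1}\ge\Gamma\sigma\theta^{-p}$. Put

$$V'=\sum_jz_j(B_j)_{Kt},\qquad Y=\psi(V/t)^2,\qquad Y'=\psi(V'/t)^2.$$

Then

$$\|Y-Y'\|_p=O(\theta t^{1-q}),\qquad\|Y'\|_1=O(t^{-q}),\qquad\|Y'\|_p=O(t^{1-q}).$$

The weight $t^{q-1}$ in (4) cancels the factor $t^{1-q}$ in the error. Each scale therefore contributes an error $O(\theta)$, however small $t$ is.

**Theorem 3.5.** Let $V$ be as in Lemma 3.4, let $B$ have $\sigma$-split access, and let $0<\delta,\nu<1$. Then $\langle B,V_+^{q-1}\rangle$ can be estimated to within $\delta$, with failure probability at most $\nu$, using

$$\widetilde O\big((\sigma\Gamma)^p\,\delta^{-p(p-1)-(q+1)/2}\big)$$

queries.

## 4 Complexity analysis

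### 4.1 Iteration number

**Theorem 4.1.** Algorithm 1 performs $O(\delta^{-\bar w})$ iterations. In step 1 of each iteration,

$$\|V_+\|_q\le1,\qquad\|X\|_p\le1,\qquad\|z\|_1\le5/\delta.$$

If the algorithm returns a certificate, then $z\ge0$ and $\beta^\top z>\|(\sum_jz_jB_j)_+\|_q$.

### 4.2 Complexity of the solver

**Theorem 4.2.** Fix $1<p<\infty$. Suppose (1) satisfies the standing assumptions and the data matrices have $\sigma$-split access. A quantum algorithm returns, with probability at least $2/3$, the following three objects.

1. A number $v$ with $|v-\mathrm{OPT}|\le\epsilon$.
2. A vector $(z_0,z')\in\mathbb R\times\mathbb R^m$ such that $X=R_X(\mathcal A^*(z')-z_0C)_+^{q-1}$ satisfies
$$\|X\|_p\le R_X,\qquad\|\mathcal A(X)-b\|_\infty\le\frac{\epsilon}{1+R_y},\qquad\langle C,X\rangle\le\mathrm{OPT}+\epsilon.$$
3. A vector $y$ with $D(y)\ge\mathrm{OPT}-\epsilon$.

Both vectors have $O(\gamma^{\bar w})$ nonzero entries. The number of queries is

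$$\widetilde O\big(\sqrt{m+1}\;\sigma^p\,\gamma^{(q+1)/2+p^2+\bar w}\big).$$

The algorithm also uses $\widetilde O(\gamma^{\bar w})$ gates per query and classical time $\mathrm{poly}(\sigma,\gamma,\log(n(m+1)))$. It uses no QRAM outside the input oracles.

For $s$-sparse data with row access, $\sigma=s^{O(1)}$. For $p=2$, the query count is $\widetilde O(\sqrt{m+1}\,s^2\gamma^{7.5})$.

Further linear functionals of $X$ can be estimated by Theorem 3.5, given split access to them. Taking $m=0$, $p=2$ and $R_X=1$ gives the Frobenius distance from any sparse matrix $C$ to the semidefinite cone, to within $\epsilon\|C\|_2$. For standard instances we also obtain the kind of dual guarantee used in [1].

**Corollary 4.3.** For a standard instance, the same complexity suffices to find a sparse $y$ such that, with $S=(C-\mathcal A^*(y))_+$,

$$b^\top y\ge\mathrm{OPT}-\epsilon,\qquad\|\mathcal A^*(y)+S-C\|_q\le\epsilon/R_X.$$

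## 5 Lower bounds

In this section an algorithm only has to estimate $\mathrm{OPT}$ to within $\epsilon$, with probability at least $2/3$. The exponent $1<p<\infty$ is fixed.

**Theorem 5.1 (Classical query complexity).** For all integers $a,k\ge1$ with $ak\ge3$, there is a family of standard instances with

$$m=1,\quad s=2^{a+1},\quad n=4k2^{ak},\quad R_X=(4k)^{1/q},\quad R_y=1,\quad\epsilon=(4k)^{-2},$$

on which every randomized classical algorithm needs $\Omega(2^{ak/4})$ entry queries. This holds even if the absolute values of all entries are given for free.

The absolute values determine the sparsity pattern, the row norms and all the sampling distributions. The bound therefore applies to classical sampling access.

- For $a=1$, we have $s=4$ and $\gamma=O(\log^{2+1/q}n)$. Theorem 4.2 uses $\mathrm{polylog}(n)$ queries, against $\Omega((n/\log n)^{1/4})$ classically.
- For fixed $k$, the parameter $\gamma$ is constant. For $p=2$, Theorem 4.2 uses $\widetilde O(s^2)$ queries, against $\Omega((s/2)^{k/4})$ classically.

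**Theorem 5.2 (Inputs given by circuits).** Estimating $\mathrm{OPT}$ is DQC1-hard for instances with $m=0$, $s\le18$ and $\gamma=\mathrm{polylog}(n)$ whose rows are computable in time $\mathrm{polylog}(n)$. On the hard instances, the algorithm of Theorem 4.2 runs in time $\mathrm{polylog}(n)$ without QRAM.

**Theorem 5.3 (Quantum query complexity).** The following bounds hold for diagonal standard instances with row access.

1. $\Omega(\gamma^{q/2})$ queries are needed for $m=1$ and $n=(\gamma/4)^q$.
2. $\Omega(\sqrt m)$ queries are needed for $n=2$ and constant $\gamma$.
3. Without (O3), $\Omega(\sqrt n)$ queries are needed for $m=1$ and constant $\gamma$.

For $1<p\le2$, the exponent of $\gamma$ in Theorem 4.2 is at most $q/2+6.5$, so part 1 is tight up to an additive constant in the exponent. At $p=1$, the instance in part 1 gives the $\Omega(\sqrt n)$ bound of [5] at constant $\gamma$. All its rows have the same norm, so row sampling does not help there.

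## 6 Conclusion

For sparse SDPs with row sampling, the size of the quantum query speedup depends on the norm that bounds the variable. It is quadratic for the trace norm and exponential for every Schatten norm with $1<p<\infty$, including the Frobenius norm proposed in [1].

The algorithm is polylogarithmic in $n$ only when $m$, $s$ and $\gamma$ are. This excludes, for example, the usual Max-Cut relaxation. Its output is implicit, and the unconditional separation is in the query model. The case $p=\infty$ and the exact exponent of $\gamma$ remain open.

## Appendix A. Implementation of split access

**Proof of Lemma 3.3.** *Case 1.* We first bound $Z$. If $q\ge2$, Jensen's inequality gives $r_u^q=((A^2)_{uu})^{q/2}\le(|A|^q)_{uu}$, so $Z\le1$.

Suppose $q<2$. The support of a row meets the supports of at most $s(s-1)$ other rows. The rows can therefore be divided into $s^2$ classes, with disjoint supports inside each class. The row norms in a class are the singular values of a row submatrix of $A$, so their $q$-th powers sum to at most one. Hence $Z\le s^2$. Write $\bar Z\in\{1,s^2\}$ for the applicable bound.

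Put $\rho=\tau/\sqrt s$. Call $u$ *heavy* if $r_u>\rho$ and *light* otherwise. Let $\Pi$ project onto the light coordinates, and let $Q=I-\Pi$. For heavy $u$, put $a_u=(I+\Pi)Ae_u/r_u$. Define

$$A_\tau=\Pi A\Pi,\qquad P_\tau^\pm=\frac14\sum_{u\text{ heavy}}r_u(e_u\pm a_u)(e_u\pm a_u)^\top.$$

Then

$$P_\tau^+-P_\tau^-=\tfrac12\big(QA(I+\Pi)+(I+\Pi)AQ\big)=A-\Pi A\Pi.$$

To bound the norms, let $R=\mathrm{diag}(r_u)$. Cauchy–Schwarz and $\sum_v|A_{uv}|\le\sqrt s\,r_u$ give, for every vector $x$,

$$\sum_{u:\,r_u>0}\frac{(e_u^\top Ax)^2}{r_u}\le\sqrt s\sum_{u,v}|A_{uv}|x_v^2\le s\,x^\top Rx.$$

Applying this to $(I+\Pi)x$ shows that $\sum_{u\text{ heavy}}r_ua_ua_u^\top\preceq4sR$. Hence $P_\tau^\pm\preceq\frac12(1+4s)R$, and $\|P_\tau^\pm\|_q\le3s\bar Z\le\sigma$.

For the block-encoding, use (O1) and (O2) to build two unitaries. On a light index, their successful branches are

$$|u\rangle\mapsto\frac1{\sqrt s}\sum_{v\in\mathcal N(u)}|u\rangle|v\rangle,\qquad|v\rangle\mapsto\frac{r_v}{\rho}\Big(\frac{Ae_v}{r_v}\Big)\otimes|v\rangle.$$

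On a heavy index, they always fail. Each records failure in its own flag qubit, so failed branches do not contribute to the inner product of the two outputs. That inner product is $(\Pi A\Pi)_{uv}/(\sqrt s\rho)$. The second unitary followed by the inverse of the first is thus a $\tau$-block-encoding of $A_\tau$.

For the purifications, prepare the state of (O3) in the auxiliary register. Multiply the amplitude of $u$ by $\sqrt{Z/\bar Z}\,(\rho/r_u)^{(q-1)/2}\le1$ if $u$ is heavy, and by zero otherwise. Controlled on $u$, a linear combination of unitaries prepares the subnormalized vector

$$\frac{e_u\pm a_u}{3}=\frac13e_u\pm\frac23\cdot\frac{I+\Pi}{2}\cdot\frac{Ae_u}{r_u}.$$

The reduced operator of the successful branch is $\frac{4\rho^{q-1}}{9\bar Z}P_\tau^\pm$. The normalization is $\frac94\bar Zs^{(q-1)/2}\tau^{1-q}\le\sigma\tau^{1-q}$.

*Case 2.* Let $\alpha=\beta n^{-1/q}$. For $\tau\ge\alpha$, take $A_\tau=A$ and $P_\tau^\pm=0$. For $\tau<\alpha$, take $A_\tau=0$ and $P_\tau^\pm=(\alpha I\pm A)^2/(4\alpha)$. Then $P_\tau^\pm\preceq\alpha I$, so $\|P_\tau^\pm\|_q\le\beta$. Applying a block-encoding of $(I\pm A/\alpha)/2$ to half of a maximally entangled state gives an $n\alpha$-purification. Finally, $n\alpha\le n\alpha^q\tau^{1-q}=\beta^q\tau^{1-q}$.

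*Case 3.* The purifications yield a $2\beta$-block-encoding of $A$ [7, Section 3.2]. For $\tau\ge2\beta$, take $A_\tau=A$ and $P_\tau^\pm=0$. For $\tau<2\beta$, take $A_\tau=0$ and $P_\tau^\pm=P^\pm$. Then $\|P^\pm\|_q\le\beta$ and $\beta\le(2\beta)^q\tau^{1-q}$.

Negation changes the sign of $A_\tau$ and exchanges $P_\tau^+$ with $P_\tau^-$. For an average, average the two decompositions, using one extra qubit to select the summand. ∎

## Appendix B. Multiscale polynomial projection

**Proof of Lemma 3.4.** Let $\phi=\psi^2$. For symmetric $H,H'$, Duhamel's formula gives $\|e^{i\xi H}-e^{i\xi H'}\|_1\le|\xi|\,\|H-H'\|_1$. By Fourier inversion,

$$\|\phi(H)-\phi(H')\|_1\le\|H-H'\|_1\cdot\frac1{2\pi}\int|\xi\hat\phi(\xi)|\,d\xi.$$

The integral is finite because $\phi$ is smooth and compactly supported. Definition 3.2 gives $\|V-V'\|_1\le2\Gamma\sigma(Kt)^{1-q}$. Taking $H=V/t$ and $H'=V'/t$, we obtain

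$$\|Y-Y'\|_1=O(\Gamma\sigma K^{1-q}t^{-q})=O(\theta^pt^{-q}).$$

Also $\|Y-Y'\|_\infty=O(1)$. The inequality $\|E\|_p\le\|E\|_1^{1/p}\|E\|_\infty^{1/q}$ and the identity $q/p=q-1$ prove the first bound.

Since $\|V_+\|_q\le1$, at most $t^{-q}$ eigenvalues of $V$ exceed $t$. Hence $\|Y\|_1=O(t^{-q})$, and the triangle inequality gives $\|Y'\|_1=O(t^{-q})$. The last bound follows from this and $\|Y'\|_\infty=O(1)$. ∎

**Lemma B.1.** For $M\ge1$ and $0<\zeta<1/2$, the function $u\mapsto\psi(Mu)$ is within $\zeta$ on $[-1,1]$ of a polynomial of degree $O(M\log^2(1/\zeta))$.

**Proof.** The step $\chi$ belongs to the Gevrey class of order two. This class is closed under products and under composition with analytic functions. Hence $\|\psi^{(k)}\|_\infty\le c^{k+1}(k!)^2$ for some constant $c\ge1$.

By Jackson's theorem [20], a function $g\in C^k[-1,1]$ has a polynomial approximation of any degree $d\ge2k$ with error at most $(\pi/d)^k\|g^{(k)}\|_\infty$. For $g(u)=\psi(Mu)$ and $d=\lceil2\pi cMk^2\rceil$, this error is at most $c2^{-k}$. Take $k=\lceil\log_2(c/\zeta)\rceil$. ∎

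**Proof of Theorem 3.5.** *Step 1: finitely many scales.* Let $t_0\le1/2$ be the largest power of two with $n(2t_0)^{q-1}\le\delta/4$. The terms of (4) with $t<t_0$ vanish for $x>2t_0$, and they sum to at most $x_+^{q-1}$. Evaluated at $V$, their sum has Schatten $p$-norm at most $\delta/4$. It therefore changes the inner product with $B$ by at most $\delta/4$.

The terms with $t\ge1$ vanish at $V$, because its largest eigenvalue is at most one. This leaves $J=O(\log(2n/\delta))$ scales.

Choose a power of two $\theta=\Theta(\delta/J)$, with a sufficiently small constant. Let $K$ be the smallest power of two allowed by Lemma 3.4, so that

$$K=O\big((\Gamma\sigma)^{p-1}\theta^{-p(p-1)}\big).$$

It suffices to estimate each $t^{q-1}\langle B,Y\rangle$ to within $O(\theta)$.

*Step 2: reduction to two positive terms.* Split $B=B_{\theta t}+P^+-P^-$ at the threshold $\theta t$. By Lemma 3.4,

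$$t^{q-1}\big|\langle B,Y\rangle-\langle P^+-P^-,Y'\rangle\big|\le t^{q-1}\big(\|B\|_q\|Y-Y'\|_p+\theta t\,\|Y'\|_1\big)=O(\theta).$$

It remains to estimate $h^\pm=t^{q-1}\langle P^\pm,Y'\rangle$. Hölder's inequality and Lemma 3.4 give $0\le h^\pm=O(\sigma)$.

*Step 3: the circuit.* A linear combination of the encodings of $(B_j)_{Kt}$ is a $\Gamma Kt$-block-encoding of $V'$. Put $\zeta=\theta^q/\sigma$ and $c_\psi=4\|\psi\|_\infty$. Apply Lemma B.1 with $M=\Gamma K$, and then Proposition 2.2. This block-encodes $\psi(V'/t)/c_\psi$, up to error $O(\zeta)$, using $\widetilde O(\Gamma K)$ queries.

Apply this encoding to the $\sigma(\theta t)^{1-q}$-purification of $P^\pm$. The purification and the encoding both succeed with probability

$$a=\frac{\theta^{q-1}}{c_\psi^2\,\sigma}\,h^\pm+O(\zeta)=O(\theta^{q-1}).$$

Use Proposition 2.3(1) with $M=\lceil\sigma\theta^{-(q+1)/2}\rceil$. The error in $a$ is

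$$O\big(\theta^{(q-1)/2}/M+1/M^2\big)=O(\theta^q/\sigma),$$

which determines $h^\pm$ to within $O(\theta)$. Taking medians reduces the failure probability of each estimate to $\nu/(2J)$. The total number of queries is $\widetilde O(J\cdot\sigma\theta^{-(q+1)/2}\cdot\Gamma K)$, which is the stated bound. ∎

## Appendix C. Complexity analysis

**Proof of Lemma 3.1.** Let $P=V_+$. Apply (2) with $M=V+E$ and $X=P^{q-1}$. Since $\langle V,P^{q-1}\rangle=\|P^{q-1}\|_p^p=\|P\|_q^q$, this gives the lower bound. The same argument with $M=P-E$ gives

$$\tfrac1q\|P-E\|_q^q\ge\tfrac1q\|P\|_q^q-\langle P^{q-1},E\rangle.\tag{5}$$

Let $\mu=\frac12(\|P+E\|_q^q+\|P-E\|_q^q)$. For $q\le2$, McCarthy's inequality [21] states that $\mu\le\|P\|_q^q+\|E\|_q^q$. For $q\ge2$, the inequality of Ball, Carlen and Lieb [22] states that $\mu^{2/q}\le\|P\|_q^2+(q-1)\|E\|_q^2$. Both norms are at most one, so in either case

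$$\mu\le\|P\|_q^q+O(\|E\|_q^w).\tag{6}$$

Since $V\preceq P$, monotonicity of eigenvalues gives $\Phi(V+E)\le\frac1q\|P+E\|_q^q$. Combining this with (5) and (6) proves the upper bound. ∎

**Proof of Theorem 4.1.** We have $\Delta=\Theta(\delta^{\bar w})$, so $T=O(\delta^{-\bar w})$. Step 4 only shrinks $z$. Hence $z\ge0$ and $\|z\|_1\le T\eta\le4/(p\delta)+\eta\le5/\delta$.

We show by induction that, after $k$ iterations,

$$\Phi(V)\le\beta^\top z-k\Delta,\qquad\beta^\top z\le pk\Delta.\tag{7}$$

This holds for $k=0$. Suppose it holds for some $k\le T-1$. Then

$$\|X\|_p^p=\|V_+\|_q^q=q\Phi(V)\le q(p-1)k\Delta=pk\Delta\le1,$$

which gives the claimed norm bounds. If step 2 finds an index $j$, then Lemma 3.1 and $c_q\eta^w=\eta\delta/4$ yield

$$\Phi(V+\eta B_j)\le\Phi(V)+\eta(\beta_j-\delta/2)+\eta\delta/4=\Phi(V)+\eta\beta_j-\Delta.$$

After step 3, the first inequality of (7) therefore holds with $G=(k+1)\Delta$ in place of $k\Delta$. If step 4 does nothing, the second holds too.

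Otherwise step 4 multiplies $z$ by $c=pG/\beta^\top z\in(0,1)$, and the second inequality becomes an equality. Young's inequality gives $pc^{q-1}\le c^q+p-1$. Hence

$$\Phi(cV)=c^q\Phi(V)\le c^q(p/c-1)G\le(p-1)G=c\,\beta^\top z-G.$$

This completes the induction. After $T$ iterations, (7) and $T\Delta>1/p$ give

$$\beta^\top z>\tfrac1q\|V_+\|_q^q+\tfrac1p\ge\|V_+\|_q.\qquad∎$$

**Proof of Theorem 4.2.** Rescale $X$, $b$ and $\epsilon$ so that $R_X=1$. Then $\epsilon\le1$ and $|\mathrm{OPT}|\le1$. Put $\delta=1/(4\gamma)$. For a level $g$, run Algorithm 1 on the $2m+1$ constraints

$$\langle\pm A^{(i)},X\rangle\ge\pm b_i,\qquad\langle-C,X\rangle\ge-g.$$

Collecting coefficients, we have $V=\mathcal A^*(z')-z_0C$ with $z_0\ge0$, and $\beta^\top z=b^\top z'-z_0g$.

*The two outcomes.* A primal solution has $\|\mathcal A(X)-b\|_\infty\le\delta$ and $\langle C,X\rangle\le g+\delta$. By (3) with $y=y^*$,

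$$\mathrm{OPT}\le g+(1+R_y)\delta=g+\epsilon/4.$$

A certificate satisfies $b^\top z'-z_0g>\|V_+\|_q$. If $z_0=0$, a feasible point $\hat X$ of (1a) would give $b^\top z'=\langle V,\hat X\rangle\le\|V_+\|_q$, a contradiction. So $z_0>0$, and $y=z'/z_0$ satisfies $g<D(y)\le\mathrm{OPT}$.

*Bisection.* Level $-2$ must produce a certificate, and level $2$ must produce a primal solution. After $O(\log(2/\epsilon))$ runs, we have a certificate at a level $g_-$ and a primal solution at a level $g_+$, with $g_+-g_-\le\epsilon/2$. Then

$$g_-<\mathrm{OPT}\le g_-+3\epsilon/4.$$

Return $v=g_-$, the primal solution at level $g_+$, and the vector $y$ from level $g_-$. Claims 1–3 follow from the bounds above. Each iteration adds at most one nonzero coefficient, which gives the sparsity bound.

*Implementation of step 2.* By Theorem 4.1, Theorem 3.5 applies with $\Gamma=5/\delta$. Consider the circuit that chooses $j$ uniformly and estimates $\langle B_j,X\rangle$ to within $\delta/4$, with failure probability $\nu$ and with all measurements deferred. It sets a flag if the estimate is at most $\beta_j-3\delta/4$.

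When the estimate is correct, a flagged index satisfies $\langle B_j,X\rangle\le\beta_j-\delta/2$. If some constraint is violated by more than $\delta$, the flag has probability at least $1/(2|\mathcal J|)$. Repeat Proposition 2.3(2) logarithmically many times with $a_0=1/(2|\mathcal J|)$, and declare a primal solution if no flag is seen. The probability of returning an incorrectly flagged index is $\widetilde O(\nu|\mathcal J|)$. An inverse polynomial $\nu$ therefore makes all steps of all runs correct with probability at least $2/3$.

*Cost.* The number of queries is

$$\widetilde O\big(\delta^{-\bar w}\cdot\sqrt{m+1}\cdot(\sigma/\delta)^p\,\delta^{-p(p-1)-(q+1)/2}\big),$$

which is the stated bound. The coefficient state in the block-encoding of $V'$ has $O(\gamma^{\bar w})$ nonzero amplitudes, so it can be prepared with $\widetilde O(\gamma^{\bar w})$ ordinary gates. The remaining operations cost polylogarithmically many gates per query. The classical work consists of updating $z$ and computing the circuits of Proposition 2.2. The statements for sparse data follow from Lemma 3.3, which gives $\sigma=3s$ when $p=2$. ∎

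**Proof of Corollary 4.3.** Apply Theorem 4.2 with radius $2R_X$. For a standard instance this does not change $\mathrm{OPT}$. Let

$$\varrho=\|(\mathcal A^*(y)-C)_+\|_q=\|\mathcal A^*(y)+S-C\|_q.$$

The theorem gives $b^\top y-2R_X\varrho\ge\mathrm{OPT}-\epsilon$. Weak duality at radius $R_X$ gives $b^\top y-R_X\varrho\le\mathrm{OPT}$. Both claims follow. ∎

## Appendix D. Lower bounds

**Proof of Theorem 5.1.** *The hidden sign.* This part adapts the construction of [13, 14]. Put $\ell=ak$ and $h=\lfloor(\ell-1)/2\rfloor$. Write $x\in\mathbb F_2^\ell$ as $(x_0,x_1,x_2)$, with blocks of lengths $1$, $h$ and $\ell-1-h\ge h$.

Choose a uniformly random $G\in GL_\ell(\mathbb F_2)$, and independent uniformly random sign functions $f_0$ and $g_0$ on the last two blocks. For a hidden bit $\omega$, define

$$f(x)=(-1)^{(Gx)_0}f_0((Gx)_1),\qquad g(y)=(-1)^{\omega(G^{-\top}y)_0}g_0((G^{-\top}y)_2).$$

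Let $F$ be the Hadamard transform on $\ell$ bits, and let $D_f,D_g$ be the diagonal matrices of $f,g$. Since $Gx\cdot G^{-\top}y=x\cdot y$, the change of basis $x\mapsto Gx$ turns $D_fFD_gF$ into

$$\mathsf Z\mathsf X^\omega\otimes D_{f_0}\otimes F'D_{g_0}F'.$$

Here $\mathsf X,\mathsf Z$ are Pauli matrices, and $F'$ is the Hadamard transform on the last block. Therefore

$$(D_fFD_gF)^2=(-1)^\omega I.\tag{8}$$

Consider a deterministic algorithm that makes $Q$ distinct queries to $(f,g)$. Its answers are independent uniform signs until two queries use the same entry of $f_0$ or of $g_0$. Couple its run to an ideal run in which all answers are independent uniform signs.

The ideal queries are independent of $G$. Both $G$ and $G^{-\top}$ map a fixed nonzero vector to a uniform nonzero vector. Each pair of ideal queries therefore collides with probability at most $2^{-h}$. For either value of $\omega$, the real transcript is within total variation distance $\binom Q22^{-h}$ of the ideal one. Finding $\omega$ with probability $2/3$ thus requires $Q^22^{-h}\ge1/3$, that is, $Q=\Omega(2^{\ell/4})$. Averaging over the coins extends this to randomized algorithms.

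*The SDP.* Factor $F$ into $k$ Hadamard transforms, each acting on $a$ bits. The left side of (8) becomes a product $U_L\cdots U_1$ with $L=4k$, where each $D_f$ or $D_g$ is absorbed into the factor on its right. Every $U_j$ is orthogonal and has $2^a$ nonzero entries in each row and column. Their positions and absolute values are fixed, and each sign depends on at most one value of $f$ or $g$. Define

$$W=\sum_{j=1}^L|j\bmod L\rangle\langle j-1|\otimes U_j,\qquad H=\tfrac12(W+W^\top),$$

$$C=-n^{-1/q}H,\qquad A^{(1)}=n^{-1/q}I,\qquad b=1.$$

These matrices are $2^{a+1}$-sparse and have Schatten $q$-norm at most one.

Conjugate $W$ by $\mathrm{diag}(I,U_1,U_2U_1,\dots)$. By (8), the result is $W_0\otimes I$, where $W_0$ is the cyclic shift of length $L$ with one entry multiplied by $(-1)^\omega$. The eigenvalues of $W_0$ are the $L$-th roots of $(-1)^\omega$. The largest eigenvalue of $H$ is therefore $\lambda=\cos(\omega\pi/L)$, with multiplicity at least $2^\ell$.

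Let $\Pi$ project onto a $2^\ell$-dimensional subspace of this eigenspace. Put $X^*=n^{1/q}2^{-\ell}\Pi$ and $y^*=-\lambda$. Then $X^*$ is feasible, $C-y^*A^{(1)}=n^{-1/q}(\lambda I-H)\succeq0$, and both objective values equal $-\lambda$. Moreover, $\|X^*\|_p=L^{1/q}$ and $|y^*|\le1$. So this is a standard instance with $\mathrm{OPT}=-\lambda$.

Since $1-\cos(\pi/L)>2/L^2=2\epsilon$, an estimate of $\mathrm{OPT}$ reveals $\omega$. Each entry query is simulated by at most one query to $(f,g)$. ∎

**Proof of Theorem 5.2.** Estimating the real part of the normalized trace of a circuit to inverse polynomial accuracy is DQC1-hard [23, 24]. Encode real and imaginary parts in one additional qubit. We may then assume that $U=U_L\cdots U_1$ acts on dimension $d$, that $L\ge2$, and that its gates are real and act on at most three qubits. The task is to estimate $\mathrm{Tr}(U)/d$.

On dimension $n=(L+1)d$, form Kitaev's propagation Hamiltonian

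$$H=\sum_{j=1}^LM_j^\top M_j,\qquad M_j=\langle j|\otimes I-\langle j-1|\otimes U_j.$$

It is orthogonally equivalent to the Laplacian of a path tensored with $I$. Hence $\|H\|_\infty\le4$, and its nonzero eigenvalues exceed $\mu=(L+1)^{-2}$. The projector $\Pi$ onto its kernel has rank $d$, and its $(L,0)$ block is $U/(L+1)$. Put

$$V=d^{-1/q}(\mu I-H),\qquad E=d^{-1/q}(|0\rangle\langle L|+|L\rangle\langle0|)\otimes I.$$

Then $V_+=d^{-1/q}\mu\Pi$, $\|V_+\|_q=\mu$ and $\|E\|_q\le2$. For $0<\xi\le1/2$, Lemma 3.1 gives

$$\Phi(V+\xi E)=\frac{\mu^q}{q}+\xi\,\frac{2\mu^{q-1}}{L+1}\cdot\frac{\mathrm{Tr}\,U}{d}+O(\xi^w).$$

Since $w>1$, a suitable inverse polynomial $\xi$ lets us recover $\mathrm{Tr}(U)/d$ from an inverse polynomial approximation of the left side.

Take $C=-(V+\xi E)/(5(L+1))$, $m=0$ and $R_X=1$. Then $\|C\|_q\le1$ and

$$\mathrm{OPT}=-\|(-C)_+\|_q=-\frac{(q\,\Phi(V+\xi E))^{1/q}}{5(L+1)}.$$

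This proves hardness. Each row of $C$ has at most 18 nonzero entries, all efficiently computable and of size at most $n^{-1/q}$. The standard sparse construction [18, Lemma 48] gives an $18n^{-1/q}$-block-encoding, and Lemma 3.3(2) then gives split access with constant $\sigma$. ∎

**Proof of Theorem 5.3.** Deciding whether a string $x$ of $N$ bits is zero or has exactly one nonzero bit needs $\Omega(\sqrt N)$ quantum queries [25]. In each instance below, $R_X=1$, some diagonal matrix $e_ue_u^\top$ is optimal, and every permitted oracle is simulated by $O(1)$ queries to $x$.

1. Take $C=n^{-1/q}\mathrm{diag}((-1)^{x_u})$, $A^{(1)}=n^{-1/q}I$ and $b=n^{-1/q}$. Then $\mathrm{OPT}=n^{-1/q}$ if $x=0$, and $\mathrm{OPT}=-n^{-1/q}$ otherwise, with $y^*=\pm1$. For $\epsilon=n^{-1/q}/2$ we get $\gamma=4n^{1/q}$, and $\sqrt n=(\gamma/4)^{q/2}$.

2. Take $n=2$, $C=-e_1e_1^\top$, $A^{(1)}=I/2$ and $b_1=1/2$. For $i\ge2$, take $A^{(i)}=x_ie_1e_1^\top$ and $b_i=0$. If $x=0$, then $\mathrm{OPT}=-1$ and $y^*=-2e_1$. If $x_i=1$, then $\mathrm{OPT}=0$ and $y^*=-e_i$. Use $\epsilon=1/3$.

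3. Take $C=e_1e_1^\top$, $A^{(1)}=\frac12\mathrm{diag}(1,x_2,\dots,x_n)$ and $b=1/2$. If $x=0$, then $\mathrm{OPT}=1$ and $y^*=2$. Otherwise $\mathrm{OPT}=0$ and $y^*=0$. Use $\epsilon=1/3$. ∎
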